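# How Much Protection Can Averaging Hide? A Sharp Distortion Ratio for Randomization in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the no free lunch theorem of Zhang, Gu, Fan, Chen and Yang, privacy is gained by distorting each client's upload, and utility is lost by distorting the average. The ratio $\gamma$ of these two total variation distortions enters the theorem as a constant that depends on the mechanism. We ask how large a choice of noise can make it. For their Gaussian model with $n$ parameters and $K\ge2$ clients, we prove that the supremum of $\gamma$ over all i.i.d. additive noise is
$$(2\sqrt\pi\,\kappa_K+o(1))\frac{\sqrt n}{\log n},\qquad 
\kappa_K=\begin{cases}(1-K^{-1/2})^2,&K\le4,\\ \frac12-\frac1K,&K\ge4,\end{cases}$$
as $n\to\infty$, uniformly in $K$. No moment or symmetry assumption is made. This determines the optimal dependence on dimension of a no free lunch inequality valid for all such noise. For log-concave noise, in contrast, $\gamma$ is bounded by an absolute constant.

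## 1 Introduction

In federated learning, a semi-honest server sees the individual uploads, while the clients use only their average. A good protection mechanism should therefore change each upload a great deal and the average very little.

Zhang et al. [1] measure both changes in total variation. They bound the reduction in privacy leakage by the first and relate the utility loss to the second. The two estimates are joined by the ratio
$$\gamma=\frac{\frac1K\sum_k \mathrm{TV}(P_k^{\mathcal O}\|P_k^{\mathcal S})}{\mathrm{TV}(P_a^{\mathcal O}\|P_a^{\mathcal S})}.$$
Here $\mathcal O$ and $\mathcal S$ mark unprotected and protected laws, and the subscript $a$ marks the aggregate. For Gaussian parameters with Gaussian noise they show $\gamma\le150$. However, the designer chooses the noise, and a large $\gamma$ would make protection nearly free. This suggests the question: *how large can $\gamma$ be when the noise law is arbitrary?*

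We give three results.

- First, we find the **largest distortion ratio**, including its leading constant (Theorem 4.1). It has order $\sqrt n/\log n$ already for two clients, and more clients improve only the constant. It is asymptotically attained by drawing Gaussian noise from a fixed table of polynomial size.
- Second, we show that this quantity is the best constant in a **no free lunch inequality for all noise laws**, up to factors depending only on the maximum leakage (Theorem 4.2).
- Third, we prove $\gamma=O(1)$ for **all log-concave noise**, and more generally for noise with regular marginals (Theorem 4.3).

Section 2 reviews related work, and Section 3 gives the setup. Section 4 states the results, Section 5 discusses their scope, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Literature

### 2.1 Privacy-Utility Trade-Off

The total variation method of [1] was extended to efficiency in [2] and to language model inference in [3]. The estimate $1/150\le\gamma\le150$ in [1, Lemma C.2] relies on formulas for the distance between two Gaussians [4]. We know of no earlier work that optimizes $\gamma$ over noise laws.

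### 2.2 Stability of Gaussian Sums

An upper bound on $\gamma$ says that if a sum is nearly Gaussian, then so are its terms. Bobkov, Chistyakov and Götze [5] study this stability problem for Cramér's theorem on the line, where stability in total variation fails in general but holds after Gaussian regularization. Our setting is different, because the reference law is the regularizing Gaussian itself. This permits a linear bound, and the issue becomes its dependence on the dimension.

### 2.3 Soft Covering and Sparse Detection

Our construction is a soft covering argument. The number $\kappa_K$ arises there as a Gaussian instance of the random coding exponent of Yagli and Cuff [6]. Its two branches also appear in the sparse detection boundary of Ingster [7] and Donoho and Jin [8]. Those results concern particular families of mixtures. Our main task is the converse, for every noise law.

The converse uses Pisier's inequality [9], Davis's inequality [10], and unnormalized versions of Eldan's stochastic localization martingales [11]. It also uses convex Lipschitz test functions, which are familiar from weak optimal transport [12].

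## 3 General Setup and Framework

### 3.1 Notations

Throughout, $G\sim\mathcal N(0,I_n)$ is independent of all other variables, and a prime denotes an independent copy. We write
$$\delta(X)=\mathrm{TV}(G+X\,\|\,G),\qquad \lambda=\log n,\qquad \rho=K^{-1/2},\qquad x\wedge y=\min(x,y).$$
Logarithms are natural, and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes absolute constants, and $C_\eta$ or $C_\beta$ may depend on the indicated parameter. Every $o(1)$ refers to $n\to\infty$ and is uniform in $K$ and in the noise law.

### 3.2 General Setup

We use the randomization model of [1] with an unrestricted noise law. The unprotected parameters $W_k^{\mathcal O}\sim\mathcal N(\mu_0,\Sigma_0)$ are independent, with $\Sigma_0$ positive definite. Client $k$ uploads
$$W_k^{\mathcal S}=W_k^{\mathcal O}+\Sigma_0^{1/2}Z_k.$$
The $Z_k$ are independent copies of a random vector $Z$ that is not almost surely zero, and they are independent of the parameters. The server averages the uploads.

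**Definition 3.1 (Distortion ratio).** Put $S=\rho\sum_kZ_k$. By affine invariance, the local and aggregate distortions are
$$a=\mathrm{TV}(P_k^{\mathcal O}\|P_k^{\mathcal S})=\delta(Z),\qquad b=\mathrm{TV}(P_a^{\mathcal O}\|P_a^{\mathcal S})=\delta(S)>0.$$
Thus $\gamma=a/b$. Let $\Gamma(n,K)$ be its supremum over all laws of $Z$.

### 3.3 Privacy Leakage and Utility Loss

As in [1], the adversary has a prior $F_k^{\mathcal B}$ on the data of client $k$, with density $f_k(d)$, and a fixed inference kernel $f_k(d|w)$. The maximum leakage is at most $\xi$ if $|\log(f_k(d|w)/f_k(d))|\le\xi$ everywhere. Averaging the kernel over $P_k^{\mathcal O}$ gives the belief $F_k^{\mathcal O}$, and averaging over $P_k^{\mathcal S}$ gives $F_k^{\mathcal A}$. The leakages without and with protection are
$$C_1=\frac1K\sum_k\sqrt{\mathrm{JS}(F_k^{\mathcal O}\|F_k^{\mathcal B})},\qquad 
\epsilon_p=\frac1K\sum_k\sqrt{\mathrm{JS}(F_k^{\mathcal A}\|F_k^{\mathcal B})},$$
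where JS is the Jensen–Shannon divergence. The first part of [1, Theorem 4.1] states that
$$C_1\le\epsilon_p+\tfrac12(e^{2\xi}-1)\,a.\tag{1}$$

**Definition 3.2 (Worst-case utility loss).** Let $\bar\epsilon_u$ be the supremum of $\mathbb EU(W_a^{\mathcal O})-\mathbb EU(W_a^{\mathcal S})$ over measurable utilities $U:\mathbb R^n\to[0,1]$. Thus $\bar\epsilon_u=b$.

**Remark:** In [1], the loss for a single utility is bounded below by a multiple of $b$, assuming that the whole support of $P_a^{\mathcal O}$ maximizes that utility. For a nondegenerate Gaussian, this forces the utility to be constant. We use Definition 3.2 to avoid that assumption.

## 4 The Sharp Distortion Ratio

### 4.1 Theoretical Analysis

**Theorem 4.1 (Largest distortion ratio).** Uniformly in $K\ge2$,
$$\Gamma(n,K)=(2\sqrt\pi\,\kappa_K+o(1))\frac{\sqrt n}{\log n}.$$
Moreover, for every $p\in(0,1]$ there is a symmetric noise law on at most $n^{1/(2\kappa_K)+o(1)}$ points with
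$$a=(1-o(1))\,p,\qquad b=(1+o(1))\frac{p\log n}{2\kappa_K\sqrt{\pi n}}.$$

The formula can be read as follows. A chi-square test on the aggregate limits the truncated noise energy to about $2\sqrt{\pi n}\,b$. Noise values of squared length below $(1-\eta)\log n/\kappa_K$, for fixed $\eta>0$, contribute negligibly to $a$, since otherwise another test would detect them in the aggregate. Dividing the energy by this threshold bounds the probability of the remaining values, and hence bounds $a$. Appendices A and B prove this upper bound, and Appendix C gives the construction.

**Remark:** Padding the noise with zero coordinates shows that $\Gamma$ is nondecreasing in $n$. Hence $\Gamma(n,K)\le C\sqrt n/\log(n+1)$ for all $n$ and $K$.

**Theorem 4.2 (No free lunch for arbitrary additive noise).** Let $C^*(\xi,n,K)$ be the least constant such that
$$C_1\le\epsilon_p+C^*\,\bar\epsilon_u$$
for all noise laws, and all priors and kernels with maximum leakage at most $\xi$. Then
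$$\frac{1-e^{-\xi}}{\sqrt8}\,\Gamma(n,K)\le C^*(\xi,n,K)\le\frac{e^{2\xi}-1}{2}\,\Gamma(n,K).$$
In particular, $C^*=\Theta(\xi\sqrt n/\log n)$ for $0<\xi\le1$.

### 4.2 Applications

#### 4.2.1 Regular Noise

Call $Z$ *$\beta$-regular*, where $\beta\ge1$, if it has finite second moments and
$$\|\langle u,Z-\mathbb EZ\rangle\|_j\le\beta j\,\|\langle u,Z-\mathbb EZ\rangle\|_2\quad\text{for all }u\in\mathbb R^n\text{ and integers }j\ge2.$$
By Borell's lemma [14, Theorem 2.4.6], every log-concave law satisfies this with an absolute $\beta$. This covers Gaussian noise, Laplace noise and uniform noise on any convex body. By Khintchine's inequality, the condition also holds for independent symmetric binomial coordinates.

**Theorem 4.3.** If $Z$ is $\beta$-regular, then $\gamma\le C_\beta$ for all $n$ and $K$.

#### 4.2.2 Table Mechanism

The extremal mechanism samples about $n^{1/(2\kappa_K)}$ Gaussian vectors once, each of squared length about $\log n/\kappa_K$. Every client adds a uniformly chosen entry of this table with a random sign. A likelihood test finds the entry in a single upload. In the aggregate, the entries are attenuated by $\sqrt K$ relative to the model's fluctuations, and they resemble weak Gaussian noise.

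**Proposition 4.4.** For each $\xi>0$ there is $c(\xi)>0$ with the following property. For all large $n$ and all $K\ge2$, there is an instance with maximum leakage at most $\xi$ and $C_1\ge c(\xi)$ on which:

- the table mechanism has $\epsilon_p=0$ and $\bar\epsilon_u=O(\log n/\sqrt n)$;
- every log-concave noise with $\epsilon_p\le C_1/2$ has $\bar\epsilon_u\ge c(\xi)$.

Theorems 4.2 and 4.3 and Proposition 4.4 are proved in Appendix D.

## 5 Discussion

| Common noise law | Bound on $\gamma$ | Reference |
|---|---|---|
| Centered isotropic Gaussian | at most $150$ (in fact $\gamma=1$) | [1] |
| Log-concave | $O(1)$ | Theorem 4.3 |
| Arbitrary | $(2\sqrt\pi\kappa_K+o(1))\sqrt n/\log n$, sharp | Theorem 4.1 |

- First, the leakage $\epsilon_p$ refers to a fixed inference kernel, and the instance in Proposition 4.4 is built to match the table. The proposition is about that leakage measure and gives no differential privacy guarantee.
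- Second, Theorem 4.1 involves no kernel. If an additive perturbation can be detected in one upload with advantage $a$, then a test that knows its law detects it in the average with advantage at least $a/\Gamma(n,K)$.
- Third, the common noise law is needed. If $K=n$ and $Z_k\sim\mathcal N(0,e_ke_k^\top)$, each local distortion is a positive constant, while $S\sim\mathcal N(0,I_n/n)$. The ratio then has order $\sqrt n$. Independence is also needed, since masks that sum to zero give $b=0$.

## 6 Conclusion

In the Gaussian model, averaging can shrink the distortion caused by i.i.d. additive noise by the factor $(2\sqrt\pi\kappa_K+o(1))\sqrt n/\log n$, and by no more. The no free lunch inequality therefore has a dimension-free constant for log-concave noise, while its best constant over all noise laws grows as $\sqrt n/\log n$.

# Appendix

We use the following elementary facts. For independent $X,Y$, a fixed vector $m$, and an event $E$ determined by $X$,
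$$\delta(X+Y)\le\delta(X)+\delta(Y),\qquad \delta(m)\le|m|,\qquad \delta(X)\le\mathbb P(E^c)+\delta(X\mid E).\tag{2}$$
Here $X\mid E$ denotes $X$ conditioned on $E$.

Put $\ell_z(x)=e^{\langle z,x\rangle-|z|^2/2}$ and $c_z=(\ell_z+\ell_{-z})/2$. The density of $G+X$ relative to $G$ is $g_X=\mathbb E_X\ell_X$. With expectations and norms under the law of $G$,
$$\mathbb E\ell_z\ell_y=e^{\langle z,y\rangle},\qquad \|\ell_z\|_\alpha=e^{(\alpha-1)|z|^2/2},\qquad \|c_z-1\|_2\le|z|^2\ \text{ if }|z|\le1.\tag{3}$$
The last bound follows from $\|c_z-1\|_2^2=\cosh|z|^2-1$. Finally, set
$$v=2\sqrt{\pi n}\,b.$$

## A What the Aggregate Reveals about the Noise

### A.1 Quadratic Tests

Recall the Poisson representation of the noncentral chi-square law. For real $t$, the variable $(G_1+t)^2$ has the law of the independent sum $G_1^2+\chi^2_{2J}$, where $J\sim\mathrm{Poisson}(t^2/2)$ and $\chi_0^2=0$.

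**Lemma A.1.** Let $Y$ be any random vector in $\mathbb R^n$.

(i) $\mathbb E(|Y|^2\wedge n^{1/4})\le(1+o(1))\,2\sqrt{\pi n}\,\delta(Y)$.

(ii) If $B\succeq0$ and $\|B\|_F\le1$, then $\mathbb E(1-e^{-\langle BY,Y\rangle/4})\le63\,\delta(Y)$.

*Proof.* (i) For $u=|s|^2$, let $R(u)=\mathbb P(|G+s|^2>n)-\mathbb P(|G|^2>n)$. Then $\mathbb ER(|Y|^2)\le\delta(Y)$. The density $h_j$ of $\chi_j^2$ satisfies
$$\mathbb P(\chi^2_{j+2}>n)-\mathbb P(\chi^2_j>n)=2h_{j+2}(n),\qquad h_{j+2}(n)=\tfrac nj\,h_j(n).$$
With $J\sim\mathrm{Poisson}(u/2)$, it follows that
$$R'(u)=\mathbb Eh_{n+2J+2}(n)=h_n(n)\,\mathbb E\prod_{i=1}^J(1+2i/n)^{-1}\ge h_n(n)\Big(1-\frac{u+u^2/4}{n}\Big).$$
In particular $R$ is increasing. Stirling's formula gives $h_n(n)\sim1/(2\sqrt{\pi n})$, so $R(u)\ge(1-o(1))(u\wedge n^{1/4})/(2\sqrt{\pi n})$.

(ii) Assume $B=\mathrm{diag}(\sigma_i)$, where $0\le\sigma_i\le1$, and let $Q(x)=\langle Bx,x\rangle-\operatorname{tr}B$. Then $Q(G+s)$ has the law of an independent sum $Q(G)+W_s$, where $W_s\ge0$ and
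$$\mathbb Ee^{-W_s/2}=\exp\Big(-\sum_i\frac{\sigma_is_i^2}{2(1+\sigma_i)}\Big)\le e^{-\langle Bs,s\rangle/4}.$$
Since $\mathbb EQ(G)^2\le2$, we have $\mathbb P(|Q(G)|\le2)\ge\frac12$. The derivative of $\arctan$ is at least $\frac1{10}$ on $[-2,3]$. Hence
$$\mathbb E\arctan Q(G+s)-\mathbb E\arctan Q(G)\ge\tfrac1{20}\mathbb E(W_s\wedge1)\ge\tfrac1{20}\big(1-e^{-\langle Bs,s\rangle/4}\big).$$
The average of the left side over $s=Y$ is at most $\pi\delta(Y)$. ∎

### A.2 From the Sum to One Client

Let $\phi$ be the characteristic function of $Z$.

**Lemma A.2.** If $b\le\frac18$ and $|\theta|\le1$, then $K|\phi(\rho\theta)-1|\le16b$.

*Proof.* Testing against $e^{i\langle\theta,x\rangle}$ gives $|\phi(\rho\theta)^K-1|\le2\sqrt e\,b\le4b$. The principal logarithm $h(\theta)$ of $\phi(\rho\theta)^K$ is therefore continuous on the unit ball, with $|h|\le8b$. The continuous function $\phi(\rho\theta)e^{-h(\theta)/K}$ takes values in the $K$th roots of unity and equals $1$ at the origin. Thus $\phi(\rho\theta)=e^{h(\theta)/K}$. Now use $|e^w-1|\le2|w|$ for $|w|\le1$. ∎

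**Lemma A.3.** Let $T$ be a symmetric matrix of operator norm at most $1$. Suppose that $\mathbb E(1-e^{-|TS|^2/2})\le\omega$, where $b\le\omega\le1/600$. Then
$$\mathbb E(1-e^{-|TZ|^2/2})\le\omega+578\,\omega^2.$$

*Proof.* For $t\in[0,1]$, let $Y=t\rho TZ$ have characteristic function $\psi$. Put
$$q(t)=K\,\mathbb E(1-e^{-|Y|^2/2})=K\,\mathbb E(1-\psi(G)).$$
For fixed $y$ and a unit vector $u$,
$$\big\|e^{i\langle G,y\rangle}-1-i\langle G,y\rangle\mathbf 1_{|y|\le1}\big\|_2\le2(|y|^2\wedge1),\qquad 
\big|\langle u,y\rangle\mathbf 1_{|y|\le1}-\sin\langle u,y\rangle\big|\le|y|^2\wedge1.$$
The second bound and Lemma A.2 give $|\mathbb EY\mathbf 1_{|Y|\le1}|\le16b/K+\mathbb E(|Y|^2\wedge1)$. The first bound and Minkowski's inequality then give
$$K\|\psi(G)-1\|_2\le16b+3K\,\mathbb E(|Y|^2\wedge1)\le16\omega+9q(t).$$
For $|w|\le1$ we have $|w^K-1-K(w-1)|\le\frac12K^2|w-1|^2$. Also $\mathbb E(1-\psi(G)^K)=\mathbb E(1-e^{-t^2|TS|^2/2})\le\omega$. Therefore
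$$q(t)\le\omega+\tfrac12\big(16\omega+9q(t)\big)^2.$$
This excludes the value $q(t)=2\omega$. Since $q$ is continuous and $q(0)=0$, we get $q(1)<2\omega$, and then $q(1)\le\omega+578\omega^2$. Finally, $1-e^{-x}\le K(1-e^{-x/K})$ for $x\ge0$. ∎

**Lemma A.4.**

(i) If $B\succeq0$ and $\|B\|_F\le1$, then $\mathbb E(\langle BZ,Z\rangle\wedge1)\le Cb$.

(ii) If $v\le L\le12\lambda$, then $\mathbb E(|Z|^2\wedge L)\le(1+o(1))v$.

(iii) If $b\le\frac18$, then for every unit vector $u$ and event $E$,
$$|\mathbb E\langle u,Z\rangle\mathbf 1_E|\le16b+\mathbb E\langle u,Z\rangle^2\mathbf 1_E+\sqrt{32\,b\,\mathbb P(E^c)}.$$

*Proof.* (i) This is trivial if $63b>1/600$. Otherwise apply Lemmas A.1(ii) and A.3 with $T=(B/2)^{1/2}$ and $\omega=63b$.

(ii) Take $T=\sqrt2\,n^{-1/8}I$. By Lemma A.1(i), we may take $\omega=(1+o(1))vn^{-1/4}$ in Lemma A.3. This is $o(1)$ and exceeds $b$ for large $n$. Conclude using
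$$1-e^{-|Z|^2/n^{1/4}}\ge(1-Ln^{-1/4})\,n^{-1/4}(|Z|^2\wedge L).$$

(iii) Let $\zeta=\sqrt K\sin(\rho\langle u,Z\rangle)$. Lemma A.2 and $\sin^2x\le2(1-\cos x)$ give $|\mathbb E\zeta|\le16b$ and $\mathbb E\zeta^2\le32b$. Also $|\langle u,Z\rangle-\zeta|\le\langle u,Z\rangle^2$. Write $\mathbb E\zeta\mathbf 1_E=\mathbb E\zeta-\mathbb E\zeta\mathbf 1_{E^c}$ and apply Cauchy–Schwarz. ∎

### A.3 Convex Tests

For a bounded centered vector $X$, define
$$\Psi(X)=\sup\{\mathbb E\varphi(G+X)-\mathbb E\varphi(G):\ \varphi\text{ convex and 1-Lipschitz}\}.$$
Convexity lets us discard both the other clients and the large noise values.

**Lemma A.5.** Let $L\ge1$ and $q=\mathbb P(|Z|^2\le L)>0$. Let $\tilde Z$ be $Z$ conditioned on $|Z|^2\le L$, and let $X=\tilde Z-\mathbb E\tilde Z$. For $n$ larger than an absolute constant,
$$\Psi(\rho X)\le Cq^{-2}\sqrt{L\lambda}\;b.$$

*Proof.* Fix a test function $\varphi$. Since $X$ is centered, we may subtract an affine function and assume $\mathbb E\varphi(G)=0$ and $\mathbb E\nabla\varphi(G)=0$, with $\varphi$ now 2-Lipschitz. The function $H(s)=\mathbb E\varphi(G+s)$ is convex and vanishes with its gradient at $0$. Hence $0\le H(s)\le2|s|$. We must bound $\mathbb EH(\rho X)$.

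Let $\bar\varphi$ be $\varphi$ clipped to $[-C_0\sqrt\lambda,C_0\sqrt\lambda]$. Gaussian concentration gives $\mathbb P(|\varphi(G+s)-H(s)|>t)\le2e^{-t^2/8}$. For a large absolute $C_0$, it follows that
$$\|\varphi-\bar\varphi\|_2\le1/n,\qquad \mathbb E\bar\varphi(G+s)\ge (H(s)\wedge1)-1/n.$$
For the second bound, use the monotonicity of clipping and $\varphi(G+s)\ge\varphi(G+s)-H(s)+(H(s)\wedge1)$.

Thus $h(s)=\mathbb E\bar\varphi(G+s)-\mathbb E\bar\varphi(G)$ is at least $(H(s)\wedge1)-2/n$ for all $s$. For $|s|\le1$, (3) also gives
$$\frac{h(s)+h(-s)}2-\frac{H(s)+H(-s)}2=-\mathbb E[(\varphi-\bar\varphi)(c_s-1)]\ge-\frac{|s|^2}n.$$
The vector $S^*=S-S'$ is symmetric and has $\delta(S^*)\le2b$. Therefore, using Lemma A.1(i),
$$\mathbb E(H(S^*)\wedge1)\le\mathbb Eh(S^*)+\tfrac2n\,\mathbb E(|S^*|^2\wedge1)\le C\sqrt\lambda\,b.$$

Now $S^*$ is $\rho(Z_1-Z_1')$ plus an independent symmetric vector, and $\max\{H(x+y),H(x-y)\}\ge H(x)$. Consequently,
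$$\mathbb E(H(S^*)\wedge1)\ge\tfrac12\,\mathbb E\big(H(\rho(Z_1-Z_1'))\wedge1\big)\ge\frac{q^2}{8\sqrt L}\,\mathbb EH(\rho(X-X'))\ge\frac{q^2}{8\sqrt L}\,\mathbb EH(\rho X).$$
The middle step restricts to $|Z_1|^2,|Z_1'|^2\le L$, where the value of $H$ is at most $4\sqrt L$. The last step is Jensen's inequality. ∎

## B Proof of the Upper Bound in Theorem 4.1

In the next two lemmas, $X$ is centered, $|X|^2\le M$, and $V=\mathbb E|X|^2$. For $0\le r\le1$, define
$$\Phi(r)=\mathbb E_G\big\|\mathbb E_X[XX^\top\ell_{rX}(G)]\big\|_F,\qquad 
\kappa(r)=\min_{r\le s\le1}\big[(1-s)^2+s^2-r^2\big].$$
The minimum is attained at $s=\max(r,\frac12)$, so $\kappa(\rho)=\kappa_K$ and $\kappa(0)=\frac12$.

The advantage of $\Phi$ over total variation is the absence of cancellation. For weights $w\ge0$,
$$\|\mathbb E[XX^\top w(X)]\|_F^2=\mathbb E[\langle X,X'\rangle^2w(X)w(X')],\tag{4}$$
which is monotone in $w$.

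### B.1 Changing the Scale of the Noise

Pisier's inequality [9] states that a smooth map $F$ into a normed space satisfies $\mathbb E\|F(G)-\mathbb EF(G)\|\le\frac\pi2\mathbb E\|DF(G)G'\|$. For a Euclidean target, the right side is at most $\frac\pi2\mathbb E\|DF(G)\|_F$. Since $\mathbb E\nabla g_{rX}(G)=r\,\mathbb EX=0$, this gives
$$\mathbb E|\nabla g_{rX}(G)|\le2\Phi(r),\qquad \delta(X)\le\tfrac\pi4\,\mathbb E|\nabla g_X(G)|\le2\Phi(1).\tag{5}$$

**Lemma B.1.** For $0\le r\le s\le1$ and $\tau>0$,
$$\Phi(s)\le e^{(s^2-r^2)M/2}\,\Phi(r),\tag{6}$$
$$\delta(X)\le2e^{\kappa(r)M/2+\tau\sqrt M}\,\Phi(r)+2Ve^{-\tau^2/2}.\tag{7}$$

*Proof.* Put $t^2=s^2-r^2$. As a process indexed by $z$, $\ell_{sz}(G)$ has the law of $\ell_{rz}(G)\ell_{tz}(G')$. Insert this weight in (4) and average over $G'$. This produces the factor $e^{t^2\langle X,X'\rangle}\le e^{t^2M}$, and conditional Jensen gives (6).

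If $\langle z,x\rangle\le|z|^2+\tau|z|$ and $|z|^2\le M$, then
$$\frac{\ell_z(x)}{\ell_{sz}(x)}=e^{(1-s)\langle z,x\rangle-(1-s^2)|z|^2/2}\le e^{(1-s)^2M/2+\tau\sqrt M}.$$
On the complementary half-space, the Gaussian integral of $\ell_z$ is at most $e^{-\tau^2/2}$. The triangle inequality and the monotonicity in (4) yield
$$\Phi(1)\le e^{(1-s)^2M/2+\tau\sqrt M}\,\Phi(s)+Ve^{-\tau^2/2}.$$
Combine this with (5) and (6), and minimize over $s$. ∎

### B.2 The Relationship between $\Phi$ and $\Psi$

**Lemma B.2.** If $n\ge3$ and $M\le13\lambda$, then
$$\Phi(\rho)\le CK^2\lambda^6\big(\Psi(\rho X)+V/n\big).$$

*Proof.* Assume $V>0$. We first bound $\Phi(\rho)$ by $\delta(\rho X)$, and then bound $\delta(\rho X)$ by $\Psi(\rho X)$.

*Step 1.* Let $\mathsf B_t$ be a standard Brownian motion in $\mathbb R^n$, and put $e_t=e^{\langle X,\mathsf B_t\rangle-t|X|^2/2}$. Consider the martingales
$$A^0_t=\mathbb E_Xe_t-1,\qquad A^1_t=\mathbb E_X[Xe_t],\qquad A^2_t=\mathbb E_X[XX^\top e_t].$$
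Here $|\cdot|$ denotes the Euclidean or Frobenius norm. For $j=0,1$ we have $A_0^j=0$ and $dA_t^j=A_t^{j+1}d\mathsf B_t$. Since $X$ is centered,
$$\mathbb E|A_t^0|^2=\mathbb E\big[e^{t\langle X,X'\rangle}-1-t\langle X,X'\rangle\big],\qquad 
\mathbb E|A_t^1|^2=\mathbb E\big[\langle X,X'\rangle(e^{t\langle X,X'\rangle}-1)\big].$$
For $t\le1$, both are at most $e^MV^2\le n^{13}V^2$. Doob's inequalities give
$$\mathbb P\Big(\sup_{s\le t}|A_s^j|>u\Big)\le\min\Big\{1,\ \frac{\mathbb E|A_t^j|}{u},\ \frac{n^{13}V^2}{u^2}\Big\}.$$
Integrating in $u$, with breakpoints $V/n$ and $n^{14}V$, we obtain
$$\mathbb E\sup_{s\le t}|A_s^j|\le15\lambda\,\mathbb E|A_t^j|+2V/n.$$

A continuous martingale $A$ in a Euclidean space, started at zero, satisfies Davis's inequality $\mathbb E[A]_t^{1/2}\le3\,\mathbb E\sup_{s\le t}|A_s|$. The constant is independent of dimension. Indeed, $[A]$ is dominated in expectation by $\sup|A|^2$ at bounded stopping times, so Lenglart's inequality [10, Proposition IV.4.7] applies.

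For $0<h\le t$, Cauchy–Schwarz and the submartingale property of $|A^{j+1}|$ give
$$\mathbb E[A^j]_t^{1/2}\ge h^{-1/2}\int_{t-h}^t\mathbb E|A_s^{j+1}|\,ds\ge\sqrt h\,\mathbb E|A_{t-h}^{j+1}|.$$
With $h=\rho^2/(2\lambda)$, we conclude that
$$\mathbb E|A^{j+1}_{t-h}|\le C\sqrt K\,\lambda^{3/2}\big(\mathbb E|A_t^j|+V/n\big).$$
Apply this at $(j,t)=(0,\rho^2)$ and at $(1,\rho^2-h)$. We have $\mathbb E|A^0_{\rho^2}|=2\delta(\rho X)$ and $\mathbb E|A_t^2|=\Phi(\sqrt t)$. Using (6) and $hM\le7$, we get
$$\Phi(\rho)\le\Lambda\big(\delta(\rho X)+V/n\big),\qquad \Lambda=CK\lambda^3.\tag{8}$$

*Step 2.* The function $g=g_{\rho X}$ is convex and has Gaussian mean $1$. Hence $\{g\le1\}$ is nonempty, closed and convex. Let $\varphi$ be the distance to this set, which is convex and 1-Lipschitz. Then
$$\mathbb E[\varphi\,(g-1)_+]=\mathbb E[\varphi\,(g-1)]\le\Psi(\rho X).$$
The tangent inequality for $g$ at $x$, evaluated at the nearest point of the set, gives $(g-1)_+\le\varphi|\nabla g|$. By Cauchy–Schwarz and (5),
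$$\delta(\rho X)^2=\big(\mathbb E(g-1)_+\big)^2\le\mathbb E[\varphi\,(g-1)_+]\;\mathbb E|\nabla g|\le2\Psi(\rho X)\Phi(\rho).$$
With (8), this shows that either $\delta(\rho X)\le V/n$ or $\delta(\rho X)\le4\Lambda\Psi(\rho X)$. Substituting in (8) proves the lemma. ∎

### B.3 Completion of the Proof

Fix $\eta\in(0,\frac12)$, and put $L=(1-\eta)\lambda/\kappa_K$. Then $\lambda\le L\le12\lambda$. It suffices to prove
$$a\le(1+o(1))\frac{v}{(1-\eta)L},\tag{9}$$
and then let $\eta$ tend to zero.

If $v>L$, then (9) is trivial. Otherwise $b=o(1)$, and Lemma A.4(ii) shows that $q=\mathbb P(|Z|^2\le L)$ satisfies
$$1-q\le(1+o(1))\,v/L.\tag{10}$$
If $q<\eta$, then $a\le1\le(1-q)/(1-\eta)$, which proves (9). So assume $q\ge\eta$. Define $\tilde Z$ and $X$ as in Lemma A.5, and let $m=\mathbb E\tilde Z$.

*Bounding the mean.* Apply Lemma A.4(iii) to $E=\{|Z|^2\le L\}$. By part (i) with $B=uu^\top$, we have $\mathbb E\langle u,Z\rangle^2\mathbf 1_E\le CLb$. Together with (10), this gives
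$$|m|\le C_\eta n^{1/4}b\le C_\eta n^{-1/4}v=o(v/L).$$
For large $n$, it follows that $|X|^2\le M:=L+1\le13\lambda$. Lemma A.4(ii) also gives $V\le\mathbb E|\tilde Z|^2\le2v/\eta$, so $V/n\le C_\eta b$.

*Bounding $\delta(X)$.* If $K\le\lambda$, take $r=\rho$. Lemmas A.5 and B.2 give $\Phi(r)\le C_\eta\lambda^9b$.

If $K>\lambda$, take $r=0$. Lemma A.4(i) gives
$$\Phi(0)=\|\mathbb EXX^\top\|_F\le\sup_{B\succeq0,\ \|B\|_F\le1}\mathbb E\langle B\tilde Z,\tilde Z\rangle\le CLb/q\le C_\eta\lambda b.$$
In this case $\kappa(0)=\kappa_K+1/K$ and $M/K\le13$.

In both cases, $e^{\kappa(r)M/2}\le Cn^{(1-\eta)/2}$. Inequality (7) with $\tau=\lambda^{1/4}$ now yields
$$\delta(X)\le n^{(1-\eta)/2+o(1)}\,b+C_\eta\,v\,e^{-\sqrt\lambda/2}=o(v/L).$$
By (2), $a\le(1-q)+|m|+\delta(X)$. Together with (10), this proves (9). ∎

## C Proof of the Lower Bound in Theorem 4.1

Set
$$M=\frac{\lambda+\lambda^{3/4}}{\kappa_K},\qquad N=\big\lceil e^{M/2-2M^{2/3}}\big\rceil=n^{1/(2\kappa_K)+o(1)}.$$
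Let $Y,y_1,\dots,y_N$ be independent with law $\mathcal N(0,\frac MnI_n)$. Given the table $(y_i)$, let $Z$ be uniform on $\{\pm y_i\}$. Distances involving $Z$ are computed for the fixed table.

*Local distortion.* Let $A=\{x:\max_ic_{y_i}(x)\ge Ne^{M^{2/3}}\}$. Markov's inequality and a union bound give $\mathbb P(G\in A)\le e^{-M^{2/3}}$. Averaged over the table,
$$\mathbb P(G+Z\notin A)\le\mathbb P\big(\tfrac12|Y|^2+\langle Y,G\rangle<\log(2N)+M^{2/3}\big).$$
The random variable on the right has mean $M/2$ and variance $M+M^2/(2n)$. The threshold is $M/2-M^{2/3}+O(1)$. Chebyshev's inequality therefore gives
$$\mathbb E[1-\delta(Z)]=O(M^{-1/3}).\tag{11}$$

*Distortion after attenuation.* Let
$$\Delta=\mathrm{TV}(G+\rho Z\,\|\,G+\rho Y)=\frac12\,\mathbb E_G\Big|\frac1N\sum_i\big(c_{\rho y_i}(G)-\mathbb E_Yc_{\rho Y}(G)\big)\Big|.$$
Take $\alpha=\min(2,\sqrt K)$, so that $(1-1/\alpha)(1-\alpha\rho^2)=\kappa_K$. For independent centered variables and $1\le\alpha\le2$, the von Bahr–Esseen inequality [13] states that $\mathbb E|\sum_i\zeta_i|^\alpha\le2\sum_i\mathbb E|\zeta_i|^\alpha$. Applied conditionally on $G$, it gives
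$$\mathbb E\Delta\le2N^{1/\alpha-1}\,\|c_{\rho Y}(G)-1\|_\alpha.$$
By (3), treating $|z|\le1$ and $|z|>1$ separately,
$$\|c_z-1\|_\alpha\le2|z|^2e^{(\alpha-1)|z|^2/2}.$$
For $0\le t\le2$ and large $n$, we have $\mathbb Ee^{t|Y|^2}=(1-2tM/n)^{-n/2}\le2e^{tM}$. Cauchy–Schwarz in $Y$ thus gives $\|c_{\rho Y}(G)-1\|_\alpha\le C\rho^2Me^{(\alpha-1)\rho^2M/2}$. Hence
$$K\,\mathbb E\Delta\le CM\,e^{M^{2/3}-\kappa_KM/2}=o(n^{-1/2}).\tag{12}$$

The derivative in $u\ge0$ of the density of $\mathcal N(0,(1+u)I_n)$ has $L^1$ norm $\mathbb E|\chi_n^2-n|/(2(1+u))$. Since $\mathbb E|\chi^2_n-n|\sim2\sqrt{n/\pi}$, integration up to $u=M/(Kn)$ gives
$$K\delta(\rho Y)\le\frac M{4n}\,\mathbb E|\chi_n^2-n|=(1+o(1))\frac M{2\sqrt{\pi n}}.\tag{13}$$

By (11)–(13) and Markov's inequality, some fixed table satisfies both
$$\delta(Z)=1-o(1),\qquad K\delta(\rho Z)\le(1+o(1))\frac{\lambda}{2\kappa_K\sqrt{\pi n}}.$$
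Let each client independently use this noise with probability $p$, and zero noise otherwise. Then $a=p\,\delta(Z)$, and (2) gives $b\le pK\delta(\rho Z)$. The matching lower bound on $b$ follows from Appendix B. This completes the proof of Theorem 4.1. ∎

## D Proofs for the Trade-Off and Its Applications

### D.1 Proof of Theorem 4.2

The upper bound follows from (1) and $a\le\Gamma(n,K)\,\bar\epsilon_u$.

For the lower bound, fix a noise law and choose a set $A$ with $P_k^{\mathcal S}(A)-P_k^{\mathcal O}(A)=a$. Give each client a private bit $d\in\{\pm1\}$ with uniform prior. Put $\vartheta=1-e^{-\xi}$ and
$$f_k(d|w)=\tfrac12\big[1+d\,\vartheta\,\big(P_k^{\mathcal S}(A)-\mathbf 1_A(w)\big)\big].$$
The ratio of this kernel to the prior lies in $[1-\vartheta,1+\vartheta]\subset[e^{-\xi},e^\xi]$. Its average under $P_k^{\mathcal S}$ is the prior, so $\epsilon_p=0$. Its average under $P_k^{\mathcal O}$ is $\frac12(1+d\vartheta a)$. Pinsker's inequality gives $\mathrm{JS}\ge\mathrm{TV}^2/2$, and hence $C_1\ge\vartheta a/\sqrt8$. Therefore $C^*\ge\vartheta a/(\sqrt8\,b)$. Take the supremum over noise laws. ∎

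### D.2 Proof of Theorem 4.3

Since $a\le1$, we may assume that $b$ is below a small constant depending on $\beta$. Write $m=\mathbb EZ$, $X=Z-m$, $\Sigma=\mathbb EXX^\top$ and $s=\|\Sigma\|_F$.

Regularity gives $\|\langle u,Z\rangle\|_4\le5\beta\|\langle u,Z\rangle\|_2$. Let $W=\langle BZ,Z\rangle$, where $B\succeq0$ and $\|B\|_F\le1$. Diagonalizing $B$ gives $\|W\|_2\le25\beta^2\,\mathbb EW$. The Paley–Zygmund inequality and Lemma A.4(i) imply
$$(\mathbb EW)\wedge1\le C_\beta\,\mathbb E(W\wedge1)\le C_\beta b.$$
Hence $s\le\|\mathbb EZZ^\top\|_F\le C_\beta b$. Lemma A.4(iii), with $E$ the whole space, then gives $|m|\le C_\beta b$.

Now let $E=\{|\Sigma^{1/2}X|\le1/(2e\beta)\}$, and let $\tilde X$ be $X$ conditioned on $E$. Since $\mathbb E|\Sigma^{1/2}X|^2=s^2$, we have $\mathbb P(E^c)\le C_\beta s^2\le\frac12$. Moreover,
$$|\mathbb E\tilde X|\le2|\mathbb EX\mathbf 1_{E^c}|\le2\sqrt{s\,\mathbb P(E^c)}\le C_\beta s.$$
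If $|\Sigma^{1/2}y|\le1/(2e\beta)$, then regularity and $j^j/j!\le e^j$ give
$$\mathbb E\big[e^{\langle X,y\rangle}-1-\langle X,y\rangle\big]\le\sum_{j\ge2}\big(e\beta|\Sigma^{1/2}y|\big)^j\le2e^2\beta^2|\Sigma^{1/2}y|^2.$$
The integrand is nonnegative, so conditioning on $E$ costs at most a factor of $2$. By (3),
$$4\delta(\tilde X)^2\le\mathbb Ee^{\langle\tilde X,\tilde X'\rangle}-1\le|\mathbb E\tilde X|^2+8e^2\beta^2s^2\le C_\beta s^2.$$
Finally, (2) gives $a\le|m|+\mathbb P(E^c)+\delta(\tilde X)\le C_\beta b$. ∎

### D.3 Proof of Proposition 4.4

Apply the construction of Appendix D.1 to the table mechanism with $p=1$. It gives $\epsilon_p=0$, $C_1\ge(1-o(1))\vartheta/\sqrt8$ and $\bar\epsilon_u=O(\log n/\sqrt n)$. On the same instance, (1) shows that any noise with $\epsilon_p\le C_1/2$ has $a\ge C_1/(e^{2\xi}-1)$. If that noise is log-concave, Theorem 4.3 gives $\bar\epsilon_u\ge a/C$. ∎
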